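# Generalization Bounds for MK-MSVCR with Markov Samples: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Dong, Chen and Zhang, a generalization bound for multiple kernel multi-class support vector classification and regression (MK-MSVCR) with uniformly ergodic Markov chain (u.e.M.c.) samples. The theorem cannot be proved as printed, because it is false even for independent samples. We prove the same inequality, with the same constants, after specifying its undefined radius $R$ and replacing its sample-size condition. Counterexamples show that neither change suffices alone. The proof consists of a pointwise estimate of the loss, a contraction argument and one union bound. It quotes no concentration inequality, needs no noise condition and allows any initial distribution.

**Keywords:** multi-class classification, multiple kernel learning, generalization bound, uniformly ergodic Markov chain, counterexample.

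## 1. Introduction

Generalization bounds for regularized kernel methods usually combine a variance estimate with a concentration inequality. Wu et al. [15] used this scheme with covering numbers for least squares regression. Steinwart et al. [13] used the regularized risk to control the norm of a hypothesis. Sridharan et al. [12] obtained errors of order $1/(\lambda m)$ for Lipschitz losses without a noise condition. For dependent data, Xu et al. [16] studied support vector machines with u.e.M.c. samples, and Hang et al. [4] treated stationary processes satisfying a Bernstein-type inequality.

Dong, Chen and Zhang [2] applied the methods of [15,16] to MK-MSVCR. In the notation recalled below, their Theorem 1 asserts that, with probability at least $1-\delta$,

$$
\mathcal E(f_{\mathbf z})-\mathcal E(f_B)\le 3D(\lambda)+\frac{224\big(\sqrt{D(\lambda)/\lambda}+R\big)^2\|\Gamma_0\|^2\ln(2/\delta)}{m}+2\Big(\frac{448\|\Gamma_0\|^2C_sR^{s+2}}{m}\Big)^{\frac1{s+1}} \tag{1}
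$$

whenever

$$
m\ge 448R\|\Gamma_0\|^2\ln(2/\delta)\big(\ln(2/\delta)/C_s\big)^{1/s}. \tag{2}
$$

The statement does not define $R$. The proof treats it as a number at least $1$ that bounds $\|f_{\mathbf z}\|_K$ and $\|f_B\|_\infty$. With this meaning the assertion is false, which raises a question:

*When does (1) hold, and how simply can it be proved?*

Our answer has two parts.

- Inequality (1) holds if $R\ge5\max\{1,\lambda^{-1/2}\}$ and its last term is at most $2$. The second restriction discards only uninformative bounds, since the zero function has excess error at most $1$. Smaller radii are covered whenever the variance estimate asserted in [2] is true.
- Inequality (1) can fail when $\lambda R^2$ is below a constant. Under (2) alone, it can also fail however large $\lambda R^2$ is.

Section 2 fixes the notation and Section 3 states the results. Section 4 compares the proof with earlier ones, and Section 5 concludes. The proofs are in Appendices A and B.

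## 2. The MK-MSVCR learning machine

Let $\rho$ be a distribution on $Z=X\times\{-1,0,1\}$, and write $E$ for integration against $\rho$. For constants $0<C_1,C_2\le1$, the loss is

$$V(y,u)=C_1(1-yu)_+\mathbf 1_{\{y\ne0\}}+C_2u^2\mathbf 1_{\{y=0\}}.$$

Given a sample $\mathbf z=\{z_i\}_{i=1}^m$, put $\mathcal E(f)=EV(y,f(x))$ and $\mathcal E_{\mathbf z}(f)=\frac1m\sum_iV(y_i,f(x_i))$. Let $f_B$ minimize $\mathcal E$ over measurable functions. Clipping to $[-1,1]$ does not increase the loss, so we take $|f_B|\le1$.

Let $\bar{\mathcal H}_K$ be the reproducing kernel Hilbert space of the average of the given kernels. As in [2], these satisfy $K_p(x,x)\le1$, so $\|f\|_\infty\le\|f\|_K$. For $\lambda>0$, the estimator analysed in [2] is

$$f_{\mathbf z}=\arg\min_{f\in\bar{\mathcal H}_K}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\big\}.$$

Define the regularized excess error

$$F(f)=\mathcal E(f)-\mathcal E(f_B)+\lambda\|f\|_K^2 .$$

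Let $f_\lambda$ be its minimizer over $\bar{\mathcal H}_K$, and put $D(\lambda)=F(f_\lambda)$. Comparison with the zero function gives

$$
\mathcal E_{\mathbf z}(f_{\mathbf z})+\lambda\|f_{\mathbf z}\|_K^2\le1,\qquad \lambda\|f_\lambda\|_K^2\le D(\lambda)\le1,\qquad \mathcal E(f_B)\le1. \tag{3}
$$

## 3. Generalization bounds and counterexamples

Let $\mathbf z$ be a Markov chain with transition kernel $P$, stationary distribution $\rho$ and arbitrary initial distribution.

**Definition 1.** Put $d_k=\sup_{z,A}|P^k(A|z)-\rho(A)|$. The chain is *uniformly ergodic* if $d_k$ decays geometrically. Since $d_k\le1$, this is equivalent to having $d_k\le2\beta_1^{k/n_1}$ for all $k\ge1$, with some $\beta_1\in(0,1)$ and $n_1\ge1$. We set

$$\|\Gamma_0\|=\frac{\sqrt2}{1-\beta_1^{1/(2n_1)}},\qquad \Gamma=1+\sum_{k\ge1}\sqrt{d_k}.$$

The constants $\beta_1,n_1$ are not specified in [2], and we have given them their usual meaning as Doeblin constants (cf. [10,16]). With $\tau=\beta_1^{1/(2n_1)}$,

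$$
\Gamma\le\frac{1+\tau}{1-\tau}\le\frac1{(1-\tau)^2}=\frac12\|\Gamma_0\|^2. \tag{4}
$$

Let $\mathcal B_r=\{f:\|f\|_K\le r\}$, and let $\mathcal N(u)$ be the least number of sup-norm disks of radius $u$ covering $\mathcal B_1$. We keep the capacity assumption of [2].

**Assumption 1.** There are $s,C_s>0$ such that $\ln\mathcal N(u)\le C_su^{-s}$ for all $u>0$.

**Definition 2.** A radius $r\ge1$ is *admissible* if there is a measurable $f_0:X\to[-1,1]$ such that the functions $g_f(z)=V(y,f(x))-V(y,f_0(x))$ satisfy

$$Eg_f^2\le2\max\{r,\|f\|_K\}^2F(f)\qquad\text{for all }f\in\bar{\mathcal H}_K.$$

The corrected theorem is the following.

**Theorem 1.** *Let $\mathbf z$ be a u.e.M.c. sample, let $0<\delta<1$, and put $r=\max\{1,\lambda^{-1/2}\}$. Suppose that $R\ge5r$, or that $R\ge r$ and $s\le1$. Then (1) holds with probability at least $1-\delta$, provided that*

$$
m\ge448\|\Gamma_0\|^2C_sR^{s+2}. \tag{5}
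$$

*More generally, $r$ may be any admissible radius. The conclusion is then that, with probability at least $1-\delta$, either $f_{\mathbf z}\notin\mathcal B_r$ or (1) holds.*

**Corollary 1.** *Suppose that $D(\lambda)\le\lambda^q$ for all $\lambda>0$, where $0<q\le1$. Take $\lambda=m^{-2/(2q(s+1)+s+2)}$. For every $m\ge1$, with probability at least $1-\delta$,*

$$\mathcal E(f_{\mathbf z})-\mathcal E(f_B)\le\big(19+64\Gamma(C_s+2\ln(6/\delta))\big)\,m^{-\frac{2q}{2q(s+1)+s+2}}.$$

The counterexamples use independent and identically distributed (i.i.d.) samples, which are u.e.M.c. samples. They work for any fixed value $\|\Gamma_0\|\ge1$, so they do not depend on how $\beta_1,n_1$ are interpreted.

**Theorem 2.** *In each case below there is an i.i.d. example in which Assumption 1 and (2) hold, $R\ge1$, and $f_{\mathbf z}\in\mathcal B_R$ for every sample, but (1) fails with probability greater than $\delta$.*

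*(i) $0<s<1$, $R=1$, $\delta=1/10$ and $\lambda=m^{-1/(1+s)}$, for every large $m$, with $C_s$ independent of $m$.*

*(ii) Any $s>0$, $R\ge1$ and $\lambda>0$ with $\lambda R^2\|\Gamma_0\|^2\le10^{-6}$.*

*(iii) Any $s>0$ and any prescribed value $\lambda R^2\ge1$.*

*In (i) and (ii), condition (5) holds as well.*

**Remark 1.** The proof of Proposition 2 in [2] bounds the square of a loss difference by a multiple of that difference, although the difference can be negative. The resulting claim is $Eg_f^2\le2R^2Eg_f$ on $\mathcal B_R$, with $f_0=f_B$. If this claim does hold for all $R\ge r$, then $r$ is admissible and Theorem 1 applies. This is so for $r=1$ when $\mathcal E(f_B)=0$. The example in (i) also refutes Theorem 2 and Corollaries 1–2 of [2].

**Remark 2.** If (5) fails, the right side of (1) exceeds $2$, whereas a function with values in $[-1,1]$ has error at most $2$. Thus, if $f_{\mathbf z}$ is clipped on the left side of (1), Theorem 1 needs no sample-size condition. The factor $5$ affects only a constant: for all $s>0$ and $R\ge r$, the theorem holds with the last coefficient $2$ in (1) replaced by $17$.

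## 4. Comparison with earlier proofs

**(i) Comparison with [2].** That argument imports a concentration inequality from [16] and states a uniform ratio version without proof. It then makes separate variance calculations for two sample errors and solves for the accuracy with a root lemma. Here one variance estimate serves both errors, and concentration is needed only for finitely many fixed functions. We choose these functions among the hypotheses that violate the desired bound. As a result, only the empirical risk has to be approximated.

**(ii) Comparison with [4,13,14].** Combining Bernstein's inequality with a sup-norm net is standard; see [14]. The closest result we know for dependent data is [4], which assumes a Bernstein-type inequality, treats clipped estimators and uses peeling. Our argument needs neither peeling nor clipping. The idea of letting the regularizer control the norm, and hence the variance, comes from [12,13]. Bounding the slope of the loss by its value is the self-bounding idea of [11].

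**(iii) Comparison with [5,8,9,10,17].** Bernstein-type inequalities for Markov chains are known, and we claim no novelty for the form of Lemma 2. Its proof belongs to the perturbation method of Nagaev [7] and Lezaud [8], and its $L^2$ estimate is a form of Ibragimov's covariance inequality [6]. Zhu [17], under a weaker mixing hypothesis, uses a Neumann series in $L^2$, followed by a positivity argument and an averaging step. Uniform ergodicity lets us work in the sup norm, where those two further steps are unnecessary.

## 5. Conclusions

The main theorem of [2] is false as printed, and its rate $m^{-1/(1+s)}$ does not follow from the stated assumptions. Its inequality does hold, by an elementary argument, when $R$ is at least a constant multiple of $\max\{1,\lambda^{-1/2}\}$ and the bound is informative. Without further assumptions on $\rho$, this order of $R$ is optimal. We have not determined the best multiple, or whether the factor $5$ can be removed for $s>1$ while keeping the coefficient $2$.

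## Appendix A

**Lemma 1.** *Every $r\ge\max\{1,\lambda^{-1/2}\}$ is admissible.*

**Proof:** Take $f_0=0$. If $y\ne0$, then $|g_f|\le\|f\|_K$. If $y=0$, then $0\le g_f=V(0,f(x))\le\|f\|_K^2$. In both cases $g_f^2\le\|f\|_K^2(1+V(y,f(x)))$. Since $\mathcal E(f_B)\le1\le\lambda r^2$,

$$Eg_f^2\le2r^2\lambda\|f\|_K^2+\|f\|_K^2\big(\mathcal E(f)-\mathcal E(f_B)\big)\le2\max\{r,\|f\|_K\}^2F(f).\qquad\square$$

**Lemma 2.** *Let $g$ be measurable with $|g|\le B$, where $B>0$. With probability at least $1-\delta$,*

$$\frac1m\sum_{i=1}^mg(z_i)-Eg\le\frac{Eg^2}{2B}+\frac{16\Gamma B\ln(3/\delta)}m.$$

**Proof:** For bounded measurable $u$, put $Gu=\sum_{k\ge1}(P^ku-Eu)$. The measure $|P^k(\cdot|z)-\rho|$ has mass at most $2d_k$ and is dominated by $P^k(\cdot|z)+\rho$. Hence

$$|P^ku-Eu|\le2d_k\|u\|_\infty,\qquad |P^ku-Eu|^2\le2d_k\big(P^k(u^2)+Eu^2\big),$$

the second by Cauchy–Schwarz. Integrating the second inequality gives $\|P^ku-Eu\|_{L^2(\rho)}\le2\sqrt{d_k}\|u\|_{L^2(\rho)}$. So $G$ has norm at most $2(\Gamma-1)$, both in the sup norm and in $L^2(\rho)$. By telescoping, $(I-P)Gu=Pu-Eu$.

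Set $a=1/(16\Gamma B)$, $w=a(g-Eg)$ and $v=e^w-1$. Then $|w|\le1/(8\Gamma)$ and $|v-w|\le w^2$, so

$$|v|\le\tfrac98|w|\le\frac1{7\Gamma},\qquad Ev\le Ew^2 .$$

The map $\phi\mapsto1+G(v\phi)$ is therefore a sup-norm contraction with constant $2/7$. Its fixed point satisfies $\|\phi\|_\infty\le7/5$, and hence $|\phi-1|\le2/5$. Applying $I-P$ to the equation $\phi=1+G(v\phi)$ gives

$$P(e^w\phi)=\phi+E(v\phi).$$

The same equation and the $L^2$ bound on $G$ give

$$E(v\phi)=Ev+E\big(v\,G(v\phi)\big)\le\Big(1+2(\Gamma-1)\cdot\tfrac75\cdot\tfrac{81}{64}\Big)Ew^2\le4\Gamma a^2Eg^2.$$

Since $\phi\ge1/2$, we get $P(e^w\phi)\le e^c\phi$ with $c=8\Gamma a^2Eg^2=aEg^2/(2B)$.

Put $W=\sum_{i=1}^mw(z_i)$, and let $\mathbb E$ denote expectation over the sample. Conditioning successively $m-1$ times,

$$\tfrac35\,\mathbb Ee^W\le\mathbb E\big[e^W\phi(z_m)\big]\le e^{c(m-1)}\,\mathbb E\big[e^{w(z_1)}\phi(z_1)\big]\le\tfrac85e^{cm}.$$

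By Markov's inequality, $W\le cm+\ln(3/\delta)$ with probability at least $1-\delta$. Divide by $am$. $\square$

**Proposition 1.** *Let $r$ be admissible, $\eta>0$ and $b=\max\{r,\sqrt{D(\lambda)/\lambda}\}$. Put*

$$t=3D(\lambda)+8\eta(1+\eta)+\frac{64\Gamma}m\Big(r^2\ln\mathcal N(\eta/r)+2b^2\ln(6/\delta)\Big).$$

*Then $\Pr\{f_{\mathbf z}\in\mathcal B_r\text{ and }F(f_{\mathbf z})>t\}\le\delta$.*

**Proof:** Fix $\sigma>0$ and let $S=\{f\in\mathcal B_r:F(f)>t+2\sigma\}$. Cover $\mathcal B_r$ by $J=\mathcal N(\eta/r)$ sup-norm disks $U_j$ of radius $\eta$. For each disk that meets $S$, choose $h_j\in S\cap U_j$ with

$$\lambda\|h_j\|_K^2\le\inf_{f\in S\cap U_j}\lambda\|f\|_K^2+\sigma.$$

These choices do not depend on the sample.

Write $\Delta(f)=Eg_f-\frac1m\sum_ig_f(z_i)$. Both losses in $g_f$ lie in $[0,2\max\{1,\|f\|_K\}^2]$, so $|g_{h_j}|\le2r^2$ and $|g_{f_\lambda}|\le2b^2$. Apply Lemma 2 to each $-g_{h_j}$ with $B=2r^2$ and failure probability $\delta/(2J)$. Apply it also to $g_{f_\lambda}$ with $B=2b^2$ and failure probability $\delta/2$. By admissibility, with probability at least $1-\delta$ we have, for all $j$,

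$$
\Delta(h_j)\le\frac{F(h_j)}2+\frac{32\Gamma r^2\ln(6J/\delta)}m,\qquad
-\Delta(f_\lambda)\le\frac{D(\lambda)}2+\frac{32\Gamma b^2\ln(6/\delta)}m. \tag{6}
$$

Suppose that (6) holds and $f_{\mathbf z}\in S\cap U_j$. The loss satisfies

$$V(y,u+d)\le V(y,u)+\big(1+V(y,u)\big)|d|+d^2.$$

For $y\ne0$ this follows from the Lipschitz property, and for $y=0$ from $2|u|\le1+u^2$. Since $\|h_j-f_{\mathbf z}\|_\infty\le2\eta$ and $\mathcal E_{\mathbf z}(f_{\mathbf z})\le1$,

$$
\begin{aligned}
\mathcal E_{\mathbf z}(h_j)+\lambda\|h_j\|_K^2&\le\mathcal E_{\mathbf z}(f_{\mathbf z})+\lambda\|f_{\mathbf z}\|_K^2+4\eta(1+\eta)+\sigma\\
&\le\mathcal E_{\mathbf z}(f_\lambda)+\lambda\|f_\lambda\|_K^2+4\eta(1+\eta)+\sigma.
\end{aligned}
$$

Now $\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2$ differs from $F(f)-\Delta(f)$ by a quantity independent of $f$. Together with (6), this gives

$$F(h_j)\le D(\lambda)+\Delta(h_j)-\Delta(f_\lambda)+4\eta(1+\eta)+\sigma\le\tfrac12F(h_j)+\tfrac12t+\sigma,$$

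which contradicts $h_j\in S$. Hence $\Pr\{f_{\mathbf z}\in S\}\le\delta$. Let $\sigma\downarrow0$. $\square$

## Appendix B

**Proof of Theorem 1:** The radius $r=\max\{1,\lambda^{-1/2}\}$ is admissible by Lemma 1, and $f_{\mathbf z}\in\mathcal B_r$ for every sample by (3). So it suffices, for any admissible $r$, to bound $t$ in Proposition 1 by the right side of (1).

By (4) and $\ln(6/\delta)\le3\ln(2/\delta)$,

$$128\Gamma b^2\ln(6/\delta)\le192\big(\sqrt{D(\lambda)/\lambda}+R\big)^2\|\Gamma_0\|^2\ln(2/\delta),$$

which accounts for the middle term of (1). Write the last term of (1) as $2\varepsilon$. Condition (5) says that $\varepsilon\le1$. By (4) and Assumption 1, the terms of $t$ involving $\eta$ sum to at most

$$8\eta(1+\eta)+\frac{\varepsilon}{14}\Big(\frac rR\Big)^{s+2}\Big(\frac\varepsilon\eta\Big)^s.$$

If $R\ge5r$, take $\eta=\varepsilon/5$. The sum is then at most $(48/25+1/350)\varepsilon<2\varepsilon$.

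If $R\ge r$ and $s\le1$, take $\eta=\varepsilon/10$. The sum is then at most $(22/25+5/7)\varepsilon<2\varepsilon$.

For Remark 2, the choice $\eta=\varepsilon$ gives at most $17\varepsilon$ for all $s$ and $R\ge r$. $\square$

**Proof of Corollary 1:** Apply Proposition 1 with $r=b=\lambda^{-1/2}$ and $\eta=\lambda^q\le1$. Since $1/m=\lambda^{q(s+1)+1+s/2}$, we have $r^2\ln\mathcal N(\eta/r)/m\le C_s\lambda^q$ and $b^2/m\le\lambda^q$. The first two terms of $t$ sum to at most $19\lambda^q$. $\square$

**Proof of Theorem 2:** In all examples $C_1=C_2=1$, the kernels $K_p$ coincide, and $X$ is finite. Then $\mathcal N(u)\le\lceil1/u\rceil^{|X|}$. So Assumption 1 holds for every $s>0$ once $C_s$ exceeds a number depending only on $s$ and $|X|$.

Put $L=\ln(2/\delta)$. In (ii) and (iii) we use

$$
C_s=L\big(448R\|\Gamma_0\|^2L/m\big)^s, \tag{7}
$$

which makes (2) an equality. With this choice, and when $D(\lambda)/\lambda\le R^2$, the right side of (1) is at most

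$$
3D(\lambda)+1792R^2\|\Gamma_0\|^2L/m. \tag{8}
$$

Parts (i) and (ii) use the classical slightly biased coin (cf. [1, Chapter 14]). Let $X$ be one point and $K=1$, so that $\bar{\mathcal H}_K=\mathbb R$. Let $\Pr\{y=\pm1\}=(1\pm\mu)/2$, where $0<\mu<1$. On $[-1,1]$ we have $\mathcal E(f)=1-\mu f$ and $\mathcal E_{\mathbf z}(f)=1-\bar yf$, where $\bar y$ is the mean label. Hence $f_B=1$, $D(\lambda)\le\lambda$ and $|f_{\mathbf z}|\le1$. On the event $A=\{\bar y\le0\}$ we have $f_{\mathbf z}\le0$, and therefore

$$\mathcal E(f_{\mathbf z})-\mathcal E(f_B)\ge\mu.$$

Let $Q$ be the uniform distribution on $\{-1,1\}^m$. By Cauchy–Schwarz,

$$
\frac14\le Q(A)^2\le\Pr(A)\sum_{\mathbf y}\frac{Q(\mathbf y)^2}{\Pr(\mathbf y)}=\Pr(A)(1-\mu^2)^{-m}. \tag{9}
$$

*(i)* Fix a valid $C_s$ and take $\mu=(2m)^{-1/2}$. By (9), $\Pr(A)\ge1/8>\delta$. The right side of (1) is $O(m^{-1/(1+s)})=o(\mu)$, and (2) and (5) hold for large $m$. The bounds in Theorem 2 and Corollaries 1–2 of [2] have the same order, so they fail too.

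*(ii)* Take $\mu=6\lambda$ and $\delta=2e^{-5m\mu^2}$. For large $m$, (9) gives $\Pr(A)\ge\frac14e^{-2m\mu^2}>\delta$. The constant (7) tends to infinity with $m$, so it is eventually valid. The bound (8) is at most

$$\mu/2+53760\,\lambda R^2\|\Gamma_0\|^2\mu<\mu.$$

Thus (1) fails on $A$. Its last term is less than $1$, so (5) holds.

*(iii)* Fix $c\ge1$ and let $R^2=c/\lambda$. Take $X=\{0,1,\dots,N\}$, $m=\lceil2N\ln N\rceil$, $\delta=1/4$ and $\lambda\le1/(Nm)$. Give $(x,y)=(0,1)$ mass $1/2$, and give each $(j,0)$ with $1\le j\le N$ mass $1/(2N)$. Then $\mathcal E(f_B)=0$.

Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi(j)=e_j\in\mathbb R^N$ for $j\ge1$ and $\Phi(0)=\sqrt\lambda(1,\dots,1)$. Then $K(x,x)\le1$. If $p_j$ is the empirical frequency of $j$, the estimator corresponds to the vector $w\in\mathbb R^N$ minimizing

$$
p_0\Big(1-\sqrt\lambda\sum_{j=1}^Nw_j\Big)_++\sum_{j=1}^N(p_j+\lambda)w_j^2. \tag{10}
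$$

Let $A$ be the event that $p_0\ge1/3$ and exactly one of the points $1,\dots,N$ is unobserved. The number of unobserved points among these has $k$-th factorial moment

$$N(N-1)\cdots(N-k+1)\Big(1-\frac k{2N}\Big)^m\longrightarrow1\qquad(N\to\infty).$$

It therefore converges in law to a Poisson variable of mean $1$, as in the coupon collector's problem [3]. Also $p_0\to1/2$ in probability, so $\Pr(A)\to1/e$. Fix $N$ so large that

$$
\Pr(A)>\frac14,\qquad \frac{1792\,c\,\|\Gamma_0\|^2L}m<\frac1{72N}. \tag{11}
$$

Neither condition involves $\lambda$.

Removing the positive part in (10) gives a lower bound for the objective, minimized at $w_j=p_0\sqrt\lambda/(2(p_j+\lambda))$. On $A$, this vector satisfies $\sqrt\lambda\sum_jw_j\le(1+\lambda Nm)/2\le1$, so it also minimizes (10). Its unobserved coordinate is at least $1/(6\sqrt\lambda)$. Hence, on $A$,

$$\mathcal E(f_{\mathbf z})-\mathcal E(f_B)\ge\frac1{72N\lambda}.$$

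By (3), $f_{\mathbf z}\in\mathcal B_R$ for every sample and $D(\lambda)/\lambda\le R^2$. Now let $\lambda\to0$. The constant (7) tends to infinity and becomes valid. By (11) and $D(\lambda)\le1$, the bound (8) becomes smaller than $1/(72N\lambda)$. Thus (1) fails on $A$. $\square$

All these violations are strict and $Z$ is finite. They therefore persist under a small perturbation of $\rho$ that gives all three labels positive probability.
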